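\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\Rd}{{\mathbf{R}^d}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\lc}{\lambda_{\mathrm{c}}}

\title{A short proof that sum-of-norms clustering\\ does not separate nearby balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dunlap and Mourrat proved that sum-of-norms clustering fails on a large sample from two nearby balls: it returns one cluster above a critical value of its parameter, and at least three below it. We give a short and self-contained proof of their theorem that needs neither convex duality nor optimal transport. It rests on the fact that the map from datapoints to cluster representatives is $1$-Lipschitz, and therefore converges uniformly as the sample grows. The same argument shows that, below the critical value, the number of clusters tends to infinity almost surely.
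\end{abstract}

\section{Introduction}

\subsection{Sum-of-norms clustering}

A clustering method sorts datapoints $x_1,\ldots,x_N\in\Rd$ into groups of similar points. Sum-of-norms (SON) clustering, a convex substitute for $K$-means due to \citet{PDSD05}, \citet{HJBV11} and \citet{LOL11}, does so by minimizing
\begin{equation}\label{e.discrete}
\frac1N\sum_{n=1}^N|y_n-x_n|^2+\frac{\lambda}{N^2}\sum_{m,n=1}^N|y_m-y_n|
\end{equation}
over $y_1,\ldots,y_N\in\Rd$, and grouping the datapoints that receive the same representative $y_n$. The norm is Euclidean, and $\lambda\ge0$ sets the strength of the second term, called the fusion term.

Conditions under which the method succeeds can be found, for instance, in \citet{PDJB17}, \citet{JVZ20} and \citet{STY21}. In the opposite direction, \citet{DM24} showed that it cannot separate two disjoint balls that are too close together. (Suitable weights in the fusion term remedy this; see \citealp{DM22}.) Our purpose is to give a simple proof of their negative result, for which we know of no earlier proof other than the original one.

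We use their formulation of the problem in terms of measures. For a compactly supported Borel probability measure $\nu$ on $\Rd$ and $u\in L^2(\nu;\Rd)$, let
\[
G_\nu(u)\coloneqq\iint|u(x)-u(y)|\,\dif\nu(x)\,\dif\nu(y),
\qquad
J_{\nu,\lambda}(u)\coloneqq\int|u(x)-x|^2\,\dif\nu(x)+\lambda G_\nu(u).
\]
Since $G_\nu$ is a seminorm and $G_\nu(u)\le2\|u\|_{L^2(\nu)}$, the functional $J_{\nu,\lambda}$ is continuous, strictly convex and coercive on $L^2(\nu;\Rd)$. It thus has exactly one minimizer $u_{\nu,\lambda}$. If $\nu$ is uniform on $N$ distinct points $x_1,\ldots,x_N$, then $J_{\nu,\lambda}(u)$ is \eqref{e.discrete} with $y_n=u(x_n)$. The measure $\nu$ is called \emph{$\lambda$-cohesive} when $u_{\nu,\lambda}$ is $\nu$-a.e.\ constant, and
\[
\lambda_1(\nu)\coloneqq\inf\{\lambda\ge0 : \nu\text{ is $\lambda$-cohesive}\}.
\]

\subsection{The stochastic ball model}

Let $B_s(x)$ be the open ball with center $x$ and radius $s$, and let $\e_1$ be the first coordinate vector. Throughout, $Z$ and $Z'$ are independent and uniform on $B_1(0)\subseteq\Rd$. We set
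\begin{equation}\label{e.gamma}
\gamma_d\coloneqq\frac{2\,\E|Z|^2}{\E|Z-Z'|}.
\end{equation}
Lemma~\ref{l.gamma} checks that this is the constant $\gamma_d$ of \citet{DM24}. As they note, it equals $1$ for $d=1$, exceeds $1$ for $d\ge2$, and converges to $\sqrt2$ as $d\to\infty$.

\begin{thm}\label{t.main}
Let $d\ge2$ and $r\in[1,\gamma_d]$. Let $X_1,X_2,\ldots$ be independent samples from the uniform probability measure $\mu$ on $B_1(-r\e_1)\cup B_1(r\e_1)$, and put $\mu_N\coloneqq\frac1N\sum_{n=1}^N\delta_{X_n}$. Then $\lc\coloneqq\lambda_1(\mu)$ belongs to $(0,\infty)$ and has the following properties.
\begin{enumerate}
\item Let $\lambda>\lc$. Almost surely, for all large $N$, the function $u_{\mu_N,\lambda}$ takes a single value on $\{X_1,\ldots,X_N\}$.
\item Let $0\le\lambda<\lc$, and let $K\ge2$ be an integer. There are deterministic $\xi,\eta>0$ such that almost surely, for all large $N$, there exist sets $A_N^{(1)},\ldots,A_N^{(K)}\subseteq\{1,\ldots,N\}$, each with at least $\xi N$ elements, for which
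\[
|u_{\mu_N,\lambda}(X_k)-u_{\mu_N,\lambda}(X_\ell)|\ge\eta
\qquad\text{whenever }k\in A_N^{(i)},\ \ell\in A_N^{(j)},\ i\ne j.
\]
\end{enumerate}
\end{thm}

A property that almost surely holds for all large $N$ holds with probability tending to one. The case $K=3$ therefore gives Theorem~1.1 of \citet{DM24}, with the same $\lc$. (That theorem assumes $1\le r<\gamma_d$, so it is vacuous for $d=1$.) Since $K$ is arbitrary, the number of clusters in fact diverges for each $\lambda<\lc$. This confirms their expectation that there are far more than three.

\subsection{The structure of the minimizer}

We need two general facts about the minimizer. The first is that representatives are never farther apart than the points they represent.

\begin{prop}\label{p.lip}
The minimizer of \eqref{e.discrete} satisfies $|y_k-y_\ell|\le|x_k-x_\ell|$ for all $k,\ell$.
\end{prop}

This inequality is implicit in the bounding-ball estimates of \citet[proof of Theorem~3]{NM21}; see also \citet[Proposition~1.8 and Lemma~4.3]{DM24}. We prove it directly, by moving $y_k$ and $y_\ell$ toward each other. This is a partial version of the swap in \citet[proof of Theorem~1]{NM21}, and a vector form of the Pigou--Dalton transfer that \citet{FN14} apply to ordered $\ell^1$ penalties.

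The second fact is that a nearly constant minimizer becomes exactly constant after a small increase of $\lambda$.

\begin{prop}\label{p.collapse}
Let $\nu$ be a compactly supported probability measure and $\lambda,\delta\ge0$. If $|u_{\nu,\lambda}(x)-u_{\nu,\lambda}(y)|\le\delta$ for $\nu$-a.e.\ $x,y$, then $\nu$ is $(\lambda+\delta)$-cohesive.
\end{prop}

For $\lambda=0$, this is the known bound of $\lambda_1(\nu)$ by the diameter of the support \citep[Proposition~4.4]{DM24}. The general case is a primal counterpart to Proposition~4.5 of that paper, which corrects an approximate dual certificate.

\subsection{Stability of the minimizer}

Proposition~\ref{p.lip} makes the empirical minimizers equicontinuous. The usual compactness argument for the convergence of minimizers then works in the uniform norm.

\begin{prop}\label{p.uniform}
Let $\mu$ be a probability measure on $\Rd$ with compact support $S$ and no atoms, and let $\lambda\ge0$. Then $u_{\mu,\lambda}$ has a unique continuous version on $S$. If $X_1,X_2,\ldots$ are independent with law $\mu$ and $\mu_N\coloneqq\frac1N\sum_{n=1}^N\delta_{X_n}$, then this version satisfies
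\[
\lim_{N\to\infty}\ \max_{n\le N}|u_{\mu_N,\lambda}(X_n)-u_{\mu,\lambda}(X_n)|=0\qquad\text{almost surely.}
\]
\end{prop}

Both parts of Theorem~\ref{t.main} come from this statement. If the limit is constant, then the empirical minimizers are nearly constant, and Proposition~\ref{p.collapse} applies. If it is not, then a short computation shows that it varies within one of the two balls, and being continuous, it takes infinitely many values there.

From \citet{DM24} we keep the idea of studying the continuum problem first, and the two incompatible bounds on $\lambda$ in Proposition~\ref{p.two} below. They reach these bounds through KKT conditions in $L^2$ (their Theorem~4.1, which extends work of \citealp{CGR17}), a local-global characterization of the clusters (Theorem~1.7), and a symmetry argument that identifies the two-valued minimizers. They then pass to the sample using three stability estimates (Propositions~6.1--6.3), the existence of optimal transport maps, and the $\infty$-Wasserstein convergence theorem of \citet{GS15}. Those results have other uses, and yield quantitative information that compactness does not, but none of them is needed here. We rely only on textbook facts, chiefly the law of large numbers and the Arzel\`a--Ascoli theorem.

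\section{The example of two balls}

In this section $\mu$ is the uniform probability measure on $B_-\cup B_+$, where $B_\pm\coloneqq B_1(\pm r\e_1)$ and $r\ge1$. The linear perturbation below is adapted from \citet[Proposition~2.7]{DM24}, who apply it to a single ball.

\begin{prop}\label{p.two}
If $u_{\mu,\lambda}$ equals a constant $a_+$ on $B_+$ and a different constant $a_-$ on $B_-$, then $2\gamma_d\le\lambda<2r$.
\end{prop}

\begin{proof}
Put $b\coloneqq a_+-a_-\ne0$. For $t\ge0$ and $|z|<1$, define $v_t(\pm r\e_1+z)\coloneqq a_\pm+tz$, so that $v_0$ is the minimizer. Since $\E Z=0$, and two independent samples from $\mu$ lie in the same ball with probability $1/2$,
\begin{align*}
J_{\mu,\lambda}(v_t)={}&(1-t)^2\,\E|Z|^2+\tfrac12|a_+-r\e_1|^2+\tfrac12|a_-+r\e_1|^2\\
&+\tfrac\lambda2\,t\,\E|Z-Z'|+\tfrac\lambda2\,\E|b+t(Z-Z')|.
\end{align*}
The last expectation has derivative $\frac{b}{|b|}\cdot\E(Z-Z')=0$ at $t=0$. The right derivative of $J_{\mu,\lambda}(v_t)$ at $t=0$ is therefore $-2\,\E|Z|^2+\frac\lambda2\E|Z-Z'|$. It must be nonnegative, which means that $\lambda\ge2\gamma_d$.

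Next we compare $v_0$ with the zero function. As $J_{\mu,\lambda}(0)=\E|Z|^2+r^2$, we have
\[
0\ge J_{\mu,\lambda}(v_0)-J_{\mu,\lambda}(0)
=\tfrac12\left(|a_+|^2+|a_-|^2\right)-r\e_1\cdot b+\tfrac\lambda2|b|
>\left(\tfrac\lambda2-r\right)|b|,
\]
and so $\lambda<2r$.
\end{proof}

\section{Properties of the minimizer}

In this section we prove Propositions~\ref{p.lip} and~\ref{p.collapse}.

\begin{proof}[Proof of Proposition~\ref{p.lip}]
Fix $k\ne\ell$. For $t\in[0,1]$, replace $y_k$ and $y_\ell$ by
\[
y_k^t\coloneqq(1-t)y_k+ty_\ell,\qquad y_\ell^t\coloneqq(1-t)y_\ell+ty_k,
\]
and leave the other representatives in place. We have $|y_k^t-y_\ell^t|\le|y_k-y_\ell|$ and, by convexity of the norm,
\[
|y_k^t-y_n|+|y_\ell^t-y_n|\le|y_k-y_n|+|y_\ell-y_n|\qquad\text{for }n\notin\{k,\ell\}.
\]
Thus the fusion term does not increase. By minimality, the function $t\mapsto|y_k^t-x_k|^2+|y_\ell^t-x_\ell|^2$ is then smallest at $t=0$, so its derivative there is nonnegative:
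\[
2(y_k-y_\ell)\cdot(x_k-x_\ell)-2|y_k-y_\ell|^2\ge0.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.collapse}]
Write $u\coloneqq u_{\nu,\lambda}$, and let $v\in L^2(\nu;\Rd)$ have mean zero. For $t>0$, the triangle inequality for $G_\nu$ gives
\[
0\le\frac{J_{\nu,\lambda}(u+tv)-J_{\nu,\lambda}(u)}{t}
\le2\int(u-x)\cdot v\,\dif\nu+t\int|v|^2\,\dif\nu+\lambda G_\nu(v).
\]
Because $v$ has mean zero, we also have
\[
2\int u\cdot v\,\dif\nu=\iint(u(x)-u(y))\cdot(v(x)-v(y))\,\dif\nu(x)\,\dif\nu(y)\le\delta\,G_\nu(v).
\]
Letting $t\downarrow0$, we obtain $2\int x\cdot v\,\dif\nu\le(\lambda+\delta)G_\nu(v)$. Hence, for every $c\in\Rd$,
\[
J_{\nu,\lambda+\delta}(c+v)-J_{\nu,\lambda+\delta}(c)
=\int|v|^2\,\dif\nu-2\int x\cdot v\,\dif\nu+(\lambda+\delta)G_\nu(v)
\ge\int|v|^2\,\dif\nu.
\]
Taking $c$ to be the mean of $u_{\nu,\lambda+\delta}$ and $v=u_{\nu,\lambda+\delta}-c$ makes the left side nonpositive, so $u_{\nu,\lambda+\delta}=c$ $\nu$-a.e.
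\end{proof}

\section{Stability properties}

\subsection{Uniform convergence}

\begin{proof}[Proof of Proposition~\ref{p.uniform}]
Almost surely, the $X_n$ are distinct points of $S$, and $\mu_N\to\mu$ weakly; the latter is the strong law of large numbers applied to a countable dense subset of $C(S)$. Fix such a realization. Then also $\mu_N^{\otimes2}\to\mu^{\otimes2}$ weakly, since products $f(x)g(y)$ span a dense subspace of $C(S\times S)$. It follows that, along any subsequence,
\begin{equation}\label{e.Jconv}
v_N\to v\text{ in }C(S;\Rd)\quad\Longrightarrow\quad J_{\mu_N,\lambda}(v_N)\to J_{\mu,\lambda}(v).
\end{equation}

Define $u_N\colon S\to\Rd$ one coordinate at a time by the formula of \citet{McS34},
\[
(u_N(x))_j\coloneqq\min_{n\le N}\big\{(u_{\mu_N,\lambda}(X_n))_j+|x-X_n|\big\},\qquad j=1,\ldots,d.
\]
Each coordinate of $u_N$ is $1$-Lipschitz, and $u_N=u_{\mu_N,\lambda}$ at $X_1,\ldots,X_N$ by Proposition~\ref{p.lip}. With $M\coloneqq\max_{x\in S}|x|$, we have $J_{\mu_N,\lambda}(u_N)\le J_{\mu_N,\lambda}(0)\le M^2$, so $|u_N(X_n)|\le2M$ for some $n\le N$. The sequence $(u_N)$ is thus equicontinuous and uniformly bounded, and by the Arzel\`a--Ascoli theorem it is precompact in $C(S;\Rd)$.

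Let $u$ be any limit point. For $v\in C(S;\Rd)$ we have $J_{\mu_N,\lambda}(u_N)\le J_{\mu_N,\lambda}(v)$, so \eqref{e.Jconv} gives $J_{\mu,\lambda}(u)\le J_{\mu,\lambda}(v)$. This extends to all $v\in L^2(\mu;\Rd)$ by density and the continuity of $J_{\mu,\lambda}$. Therefore $u$ is a continuous version of $u_{\mu,\lambda}$. There is only one such version, because continuous functions that agree $\mu$-a.e.\ agree on the support of $\mu$. So $(u_N)$ has a single limit point, and converges to it uniformly on $S$.
\end{proof}

\subsection{Proof of Theorem~\ref{t.main}}

\begin{proof}[Proof of Theorem~\ref{t.main}]
\emph{Step 1.} We check that $0<\lc<\infty$. Since $u_{\mu,0}$ is the identity map $\id$, Proposition~\ref{p.collapse} gives $\lc\le2r+2$. If $u_{\mu,\lambda}$ is a constant $c$, then, as $\mu$ is centered,
\[
\int|x|^2\,\dif\mu\le J_{\mu,\lambda}(c)\le J_{\mu,\lambda}(\id)=\lambda G_\mu(\id).
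\]
Hence $\lc\ge\int|x|^2\,\dif\mu\,/\,G_\mu(\id)>0$.

\emph{Step 2.} We prove part~1. Given $\lambda>\lc$, the definition of $\lc$ provides $\lambda'\in[0,\lambda)$ such that $u_{\mu,\lambda'}$ is constant. By Proposition~\ref{p.uniform}, the diameter of $\{u_{\mu_N,\lambda'}(X_n):n\le N\}$ tends to zero almost surely. Once it is at most $\lambda-\lambda'$, Proposition~\ref{p.collapse} shows that $\mu_N$ is $\lambda$-cohesive.

\emph{Step 3.} We prove part~2. Given $\lambda<\lc$, let $u$ be the continuous version of $u_{\mu,\lambda}$. It is not $\mu$-a.e.\ constant, by the definition of $\lc$. If it were constant on each ball, Proposition~\ref{p.two} would give $\gamma_d<r$, contrary to our assumption. So $u$ is nonconstant on one of the two balls, say $B$. The set $u(B)$ is connected and has more than one point, and hence is infinite.

Choose distinct $c_1,\ldots,c_K\in u(B)$, and set
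\[
\eta\coloneqq\tfrac15\min_{i\ne j}|c_i-c_j|,\qquad
O_i\coloneqq\{x\in B:|u(x)-c_i|<\eta\},\qquad
\xi\coloneqq\tfrac12\min_i\mu(O_i).
\]
Each $O_i$ is open and nonempty, so $\xi>0$. Let $A_N^{(i)}\coloneqq\{n\le N:X_n\in O_i\}$. Almost surely, for all large $N$, each $A_N^{(i)}$ has at least $\xi N$ elements by the law of large numbers, and
\[
|u_{\mu_N,\lambda}(X_n)-c_i|\le2\eta\qquad\text{for all $i$ and all }n\in A_N^{(i)}
\]
by Proposition~\ref{p.uniform}. For $k\in A_N^{(i)}$ and $\ell\in A_N^{(j)}$ with $i\ne j$, we conclude that
\[
|u_{\mu_N,\lambda}(X_k)-u_{\mu_N,\lambda}(X_\ell)|\ge|c_i-c_j|-4\eta\ge\eta.\qedhere
\]
\end{proof}

\section{A technical lemma}

It remains to match \eqref{e.gamma} with the closed formula by which \citet{DM24} define $\gamma_d$. The mean distance in a ball is classical, as is Crofton's device of moving one point to the boundary \citep[see][]{KM63}. We include the computation for completeness.

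\begin{lem}\label{l.gamma}
For $d\ge2$, the constant in \eqref{e.gamma} is
\[
\gamma_d=\frac{2d+1}{2d+4}\cdot
\begin{cases}
\dfrac{(d+1)(2d)!\,\pi}{2^{3d}((d/2)!)^2\,d!}&\text{for even }d,\\[3ex]
\dfrac{(d+1)(((d-1)/2)!)^2(2d)!}{2^d(d!)^3}&\text{for odd }d.
\end{cases}
\]
\end{lem}

\begin{proof}
The variable $R\coloneqq\max(|Z|,|Z'|)$ has distribution function $s^{2d}$ on $[0,1]$, and so has mean $\frac{2d}{2d+1}$. Given the point of larger norm, the other is uniform on $B_R(0)$. By scaling and rotation, $\E|Z-Z'|=\frac{2d}{2d+1}\E|\e_1-Z|$. The point $\e_1-Z$ is uniform on $B_1(\e_1)$. In polar coordinates, with $\theta$ the angle to $\e_1$, this ball is $\{0<\rho<2\cos\theta\}$ and the volume element is proportional to $\rho^{d-1}\sin^{d-2}\theta\,\dif\rho\,\dif\theta$. Integrating in $\rho$ and evaluating two beta integrals, we get
\[
\E|\e_1-Z|=\frac{2d}{d+1}\cdot
\frac{\int_0^{\pi/2}\cos^{d+1}\theta\,\sin^{d-2}\theta\,\dif\theta}{\int_0^{\pi/2}\cos^{d}\theta\,\sin^{d-2}\theta\,\dif\theta}
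=\frac{2d}{d+1}\cdot\frac{\Gamma(\frac d2+1)\,\Gamma(d)}{\Gamma(d+\frac12)\,\Gamma(\frac{d+1}2)}.
\]
Since $\E|Z|^2=\frac d{d+2}$, this yields
\[
\gamma_d=\frac{2d+1}{2d+4}\cdot\frac{(d+1)\,\Gamma(d+\frac12)\,\Gamma(\frac{d+1}2)}{d!\;\Gamma(\frac d2+1)}.
\]
The stated formula follows on substituting $\Gamma(n+\frac12)=\frac{(2n)!\sqrt\pi}{4^n\,n!}$ for $n=d$ and $n=\lceil d/2\rceil$.
\end{proof}

\end{document}
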